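# Exactly Optimal: Playing the Safe Policy Forever after Finite Exploration in Bandits with Unknown Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with unknown linear constraints, the best safe policy is typically a mixture of arms that no finite experiment can identify. Existing algorithms therefore settle for an $\epsilon$-optimal policy. We determine when the exact policy can be *played* without being identified. We require the entire infinite sequence of deployed arms to be within total variation $\delta$ of independent draws from the optimal policy, and we count the additional trial pulls this takes. For correlated Gaussian rewards and costs, the answer has a sharp threshold in one number $R$, the largest ratio of the noise variance of the tight costs to their variance across the optimal mixture. If $R<1$, a burn-in of $O(\log(1/\delta))$ pulls suffices forever. We find the exact characteristic time of the trial pulls and attain it. If $R>1$, exploration cannot end: on almost every instance, the optimal number of trial pulls per deployed round is $R-1$. Our algorithm, ECHO, evaluates the solution of the linear program at imaginary perturbations of the empirical means and reweights it by the likelihood of its own past actions.

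## 1. Introduction

In fixed-confidence pure exploration, an agent samples $K$ arms until it can commit to a decision with error probability $\delta$. In best-arm identification, $O(\log(1/\delta))$ samples let the agent act forever like an oracle that knows the means (Garivier & Kaufmann, 2016).

**Motivation.** This guarantee appears to be lost under unknown safety constraints. A treatment policy that must keep average toxicity below a limit mixes several doses, with weights that vary continuously with the unknown toxicities. Das, Azize & Basu (2026) show that identifying it takes infinite expected time as soon as one constraint is tight. They therefore identify an $\epsilon$-optimal safe policy. But a clinic needs to assign treatments with the right law, which does not require knowing the weights. Moreover, each assignment produces a new observation.

**Related Work.**

*Pure exploration under constraints.* Carlsson et al. (2024) identify the optimal policy for known constraints. For unknown constraints, the target has been a single arm (Lardy et al., 2025), the optimal support (Tang et al., 2024), or a near-optimal policy (Das & Basu, 2026; Das et al., 2026). Poiani et al. (2026) give a general theory for infinite answer sets. None of these works delivers the exact mixture under unknown constraints.

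*Bernoulli factories.* A factory turns samples with an unknown parameter into a draw whose law is a prescribed function of that parameter (Keane & O'Brien, 1994; Nacu & Peres, 2005; Paes Leme & Niazadeh, 2026). Dughmi et al. (2017) use factories to replace estimation by exact sampling in mechanism design, and Mendo (2019) proves information lower bounds. Our analysis borrows the reverse-time martingale viewpoint of Łatuszyński et al. (2011). A factory may request as many inputs as it needs. Our agent must produce infinitely many outputs while receiving one new input per output.

*Response-adaptive randomisation.* Hu, Rosenberger & Zhang (2006) prove a Cramér–Rao bound on the variance of allocation proportions that track an unknown target. Our threshold is the point where such a bound meets the multinomial variance. We show that, below it, the whole law of the sequence can be matched.

In this work, we ask: *when does finite exploration let an agent play the exact safely optimal policy forever, and how much exploration does it take?*

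**Contributions.**

1. *A sharp threshold.* Finite exploration suffices when $R<1$ (Theorem 3). It fails on almost every instance with $R>1$, where the optimal rate of trial pulls is $R-1$ (Theorems 1 and 3).
2. *A new characteristic time.* We prove a lower bound in which each alternative instance is discounted by the evidence that deployment supplies against it (Theorem 2). Without constraints, it is the bound of Garivier & Kaufmann (2016).
3. *Algorithm design.* ECHO (Algorithm 1) uses an explicit deployment rule. Its error over the infinite horizon is exponentially small in the burn-in.
4. *Asymptotic optimality.* A two-mode version of ECHO attains the characteristic time on every instance with $R<1$ (Theorem 4).

## 2. Problem Formulation

### 2.1. Bandits with Unknown Linear Constraints

There are $K\ge2$ arms and $d$ constraints. Pulling arm $a$ returns a reward and $d$ costs with joint law $\mathcal N((\mu_a,B_a),\Sigma)$, where $\Sigma\succ0$ is known. The safely optimal policy is
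$$p(\nu)=\arg\max\{\mu^\top p:\ p\in\triangle_K,\ Bp\le0\}.\tag{SOP}$$
We identify an instance $\nu$ with its whitened means $\nu_a=\Sigma^{-1/2}(\mu_a,B_a)$, and we whiten the observations likewise. Thus $\mathrm{KL}_a(\nu,\lambda)=\frac12|\nu_a-\lambda_a|^2$.

Call $\nu$ *regular* if (SOP) is feasible and has a primal and dual non-degenerate optimal basis. Let $S$ be the support of $p(\nu)$ and $I$ the set of tight constraints. Then $|S|=|I|+1$, and $p(\nu)$ is the unique vector supported on $S$ with
$$B_Ip=0,\qquad \textstyle\sum_ap_a=1.\tag{1}$$
The set $\Theta$ of regular instances is open, and the *basis* $(S,I)$ is locally constant on it.

**Assumption 1** (Non-degeneracy)**.** *The instance belongs to the set $\mathcal E$ of instances that are regular or infeasible.*

This excludes only a Lebesgue-null set.

### 2.2. Exact Play

At each step the agent pulls an arm, labels the pull a *trial* or a *deployment*, and then observes the outcome. Let $Y=(Y_1,Y_2,\dots)$ be the deployed arms. Let $\tau\le\infty$ be the total number of trials, and $\tau_n$ the number of trials before the $n$-th deployment. If $\tau<\infty$, then $Y$ is infinite.

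The oracle's law is $Q_\nu=p(\nu)^{\otimes\mathbb N}$. On an infeasible instance the oracle deploys nothing. For a finite word $y$ of arms, $Q_\nu(y)$ is the probability that the oracle starts with $y$.

**Definition 1** ($\delta$-exactness)**.** *An algorithm is $\delta$-exact if, for every $\nu\in\mathcal E$ and every set $E$ of finite words,*
$$\mathbb P_\nu(Y\text{ has a prefix in }E)\le Q_\nu(Y\text{ has a prefix in }E)+\delta .$$

When $Y$ is almost surely infinite, this says $\mathrm{TV}(\mathrm{Law}(Y),Q_\nu)\le\delta$. Every high-probability statement about the oracle's assignments, over any horizon, then holds for the agent's with additional error $\delta$.

**Goal.** We seek $\delta$-exact algorithms with few trials. Throughout, $\delta\le1/2$ and $L=\log(1/\delta)$.

## 3. Fundamental Hardness of Playing the Safely Optimal Policy

### 3.1. A Threshold for Finite Exploration

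**Definition 2** (Noise ratio)**.** *For $\nu\in\Theta$, let $\Sigma_I$ be the noise covariance of the tight costs, and set*
$$V=\sum_{a\in S}p_a(\nu)B_{I,a}B_{I,a}^\top,\qquad R(\nu)=\lambda_{\max}(V^{-1}\Sigma_I).$$
*Set $R(\nu)=0$ if $I=\emptyset$, and write $\Theta_<=\{\nu\in\Theta:R(\nu)<1\}$.*

Under the oracle, the observed tight costs have covariance $V+\Sigma_I$. So $R<1$ means that the choice of arm explains more than half of their variance in every direction. For two mixed arms with one cost, means $B_1<0<B_2$ and noise variance $\sigma_c^2$, we get $R=\sigma_c^2/(|B_1|B_2)$.

Let $F=\sum_{a\in S}\nabla p_a\nabla p_a^\top/p_a$ be the Fisher information about $\nu$ in one oracle action. It involves only the coordinates of arms in $S$.

**Lemma 1** (Information in one action)**.** *Every direction $h=(h_a)_a$ satisfies $h^\top Fh\le R\sum_ap_a|h_a|^2$. Equality holds for $h=(u,\dots,u)$ with some unit vector $u$.*

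Thus an oracle action can reveal $R$ times as much information as its outcome returns.

**Theorem 1** (Exploration cannot end above the threshold)**.** *For every $\delta$-exact algorithm and Lebesgue-almost every $\nu\in\Theta$,*
$$\mathbb P_\nu\Big(\limsup_n\tau_n/n<R(\nu)-1\Big)\le\delta .$$
*In particular, $\mathbb P_\nu(\tau<\infty)\le\delta$ for almost every $\nu$ with $R(\nu)>1$.*

*Proof Sketch.* With fewer trials, the frequencies of the deployed arms would estimate a common shift of the means more accurately than the data allow. Such superefficiency is confined to a null set (Le Cam, 1953). The proof is in Appendix B.

### 3.2. Lower Bound on the Number of Trials

Fix $\nu\in\Theta$. For $\lambda\in\mathcal E$, define
$$G(\lambda)=\sum_ap_a(\nu)\,\mathrm{KL}_a(\nu,\lambda),\qquad D(\lambda)=\mathrm{KL}\big(p(\nu)\,\|\,p(\lambda)\big),$$
with $D(\lambda)=\infty$ for infeasible $\lambda$. A deployed round *gains* evidence $G$ against $\lambda$, and its action *discloses* evidence $D$. The characteristic time is defined by
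$$T^\infty(\nu)^{-1}=\sup_{\omega\in\triangle_K}\ \inf_{\lambda\in\mathcal E:\,D(\lambda)>G(\lambda)}\ \frac{\sum_a\omega_a\mathrm{KL}_a(\nu,\lambda)}{1-G(\lambda)/D(\lambda)} .\tag{2}$$

**Theorem 2** (Lower bound)**.** *Every family of $\delta$-exact algorithms satisfies, for every $\nu\in\Theta$,*
$$\liminf_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}\ge T^\infty(\nu).$$
*Moreover, $0<T^\infty(\nu)<\infty$ if $R(\nu)<1$, and $T^\infty(\nu)=\infty$ if $R(\nu)>1$.*

*Proof Sketch.* After $L/D$ deployments, the actions alone rule out $\lambda$ at level $\delta$. Their outcomes have supplied evidence $LG/D$, and the trials must supply the rest. The proof is in Appendix A.

**Consequences.**

*1. Reduction to best-arm identification.* For $d=0$, we have $D\in\{0,\infty\}$, and (2) is the formula of Garivier & Kaufmann (2016).

*2. The instability disappears.* Exact identification fails because of alternatives arbitrarily close to $\nu$. When $R<1$, these satisfy $D\le G$ and drop out of (2).

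*3. Comparison with $\epsilon$-optimal identification.* Raise a tight cost with dual multiplier $\alpha$ by $2\epsilon/\alpha$ on all arms. By weak duality, no policy that is now safe is $\epsilon$-optimal for $\nu$. So identification costs $\Omega(\epsilon^{-2}L)$ pulls as $\epsilon,\delta\to0$. Below the threshold, we obtain exact play with $O(L)$ trials.

## 4. Algorithm Design: ECHO

### 4.1. Deployment Rule

Near a regular instance, the solution of (1) is a rational function $\pi(x)$ of the means $x$ of the arms in $S$. So it makes sense for complex $x$. The oracle starts with the word $y$ with probability $h_y(x)=\prod_t\pi_{y_t}(x)$.

Suppose the agent has deployed $y$ and holds empirical means $Z$ of the arms in $S$. Let $J$ be the diagonal matrix of their sample counts, and let $\xi\sim\mathcal N(0,J^{-1})$. ECHO deploys arm $a$ with probability
$$\frac{\mathbb E_\xi\big[\chi(\xi)\,h_y(Z+i\xi)\,\pi_a(Z+i\xi)\big]}{\mathbb E_\xi\big[\chi(\xi)\,h_y(Z+i\xi)\big]},\tag{3}$$
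where $i=\sqrt{-1}$ and the smooth cutoff $\chi$ keeps the argument away from the poles of $\pi$.

Adding imaginary noise undoes Gaussian noise, a classical device for unbiased estimation (Kolmogorov, 1950; Stefanski, 1989). So the denominator of (3) is a nearly unbiased estimate of $h_y$. The rule keeps it nearly equal to the conditional probability, given $Z$, of having deployed $y$. Averaging over $Z$ then gives the oracle's law.

The difficulty is to prove that these oscillating integrals are positive. After $n$ rounds, $|h_y(Z+i\xi)|$ grows like $e^{n\xi^\top F\xi/2}$, while the Gaussian density decays like $e^{-\xi^\top J\xi/2}$. Our positivity proof needs $J\succ nF$ with a margin. By Lemma 1, deployments alone maintain this margin when $R<1$.

### 4.2. Stopping Rule and Correctness

We cover $\Theta_<$ by countably many open *cells* $U_k$. Each has a fixed basis, a cutoff, and a constant $C_k$ (Appendix D).

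> **Algorithm 1** ECHO: **E**xact play by **C**omplex **H**eat inversi**O**n
>
> 1. **Localise.** Pull all arms in rounds $t=1,2,\dots$, maintaining a time-uniform confidence ball of level $\delta/4$. Stop when it lies in a cell $U_k$ with $k\le t$ and $t\ge C_kL$.
> 2. **Burn in.** Discard these samples and pull each arm $t$ more times.
> 3. **Deploy.** Draw each arm from (3), and add its outcome to $Z$ and $J$. If $Z$ or the action counts leave a prescribed region, deploy arm 1 forever.

**Theorem 3** (Finite exploration suffices below the threshold)**.**

*(a) ECHO is $\delta$-exact, and all its trials precede its first deployment. For every $\nu\in\Theta_<$, there is $C_\nu$ such that $\mathbb E_\nu[\tau]\le C_\nu\log(1/\delta)$ for all $\delta\le1/2$.*

*(b) For every $\eta>0$, a $\delta$-exact variant with interleaved trials satisfies $\limsup_n\tau_n/n\le(R(\nu)-1)_++\eta$ with probability at least $1-\delta$, for every $\nu\in\Theta$.*

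The proof is in Appendices C and D.

### 4.3. Asymptotic Optimality

**Theorem 4** (Asymptotic optimality)**.** *There is a family of $\delta$-exact algorithms such that, for every $\nu\in\Theta_<$,*
$$\lim_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}=T^\infty(\nu).$$
*With probability tending to one, all trials precede the first deployment.*

*Proof Sketch.* A *fast mode* takes the trials prescribed by (2) and follows (3), before the basis has been certified. Under a distant alternative, (2) ensures that it produces each word less often than that alternative's oracle does, until its survival probability falls below $\delta$. If the data become atypical, a *slow mode* takes polynomially many trials in $L$ and supplies the missing probability of each word. On the true instance, this happens too rarely to affect the expectation. The proof is in Appendix E.

## 5. Discussions, Limitations, and Future Works

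The exact safely optimal policy can be played forever after finite exploration when $R<1$, and almost nowhere when $R>1$. Given the basis, the threshold depends on neither the rewards nor their correlation with the costs.

Exactness concerns the law of the deployed arms, averaged over the observations. Conditionally on the data, the agent does not use $p(\nu)$, which it cannot identify. Our bounds are for a fixed instance, and we make no claim of polynomial running time. In particular, the tuning step in Theorem 4 is not explicit. We leave open whether finite exploration suffices at $R=1$, and the optimal constant when trials are strictly forbidden after deployment starts. Linear bandits and non-Gaussian noise are natural next cases.

# Appendix

For a word $y$, we write $|y|$ for its length, $\#y$ for its vector of letter counts, and $ya$ for $y$ followed by $a$. We write $|x|_J^2=x^\top Jx$, and $|x|_m^2=\sum_am_a|x_a|^2$ for a count vector $m$. Positive constants $c,C$ may change between lines. They never depend on $\delta$, on a word, or on sample counts.

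## A. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** If $I=\emptyset$, then $F=0$. Otherwise $B_{I,S}$ has rank $|I|$, so $V\succ0$.

Let $\dot B$ be the change of the costs in direction $h$, and put $e=\sum_ap_a\dot B_{I,a}$. Differentiating (1) gives $B_I\dot p=-e$ and $\sum_a\dot p_a=0$. Since $B_Ip=0$, the solution is $\dot p_a=-p_aB_{I,a}^\top V^{-1}e$. Hence
$$h^\top Fh=e^\top V^{-1}e\le R\,e^\top\Sigma_I^{-1}e\le R\sum_ap_a\dot B_{I,a}^\top\Sigma_I^{-1}\dot B_{I,a}\le R\sum_ap_a|h_a|^2 .$$
The second inequality is Jensen's. The third holds because passing to a marginal decreases the Gaussian divergence. For equality, take $e\neq0$ attaining the first inequality, set every $h_a=\Sigma^{-1/2}\Sigma_{\cdot,I}\Sigma_I^{-1}e$, and normalise. ∎

**Proof of Theorem 2.** By homogeneity, $T^\infty(\nu)$ is the minimum of $\sum_aN_a$ over $N\in\mathbb R_+^K$ such that
$$\sum_aN_a\mathrm{KL}_a(\nu,\lambda)\ge1-G(\lambda)/D(\lambda)\quad\text{whenever }D(\lambda)>G(\lambda).\tag{4}$$
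Suppose the liminf is finite. Pass to a subsequence attaining it along which the expected trial counts, divided by $L$, converge to a vector $N$. We show that $N$ satisfies (4).

Fix $\lambda$ with $D>G$, and $\eta\in(0,1)$. Let $n=\lceil L/D\rceil$ if $D<\infty$, and $n=\lceil\sqrt L\rceil$ otherwise. Let
$$E=\{y:\ |y|=n,\ Q_\lambda(y)\le\delta^{1-\eta}Q_\nu(y)\}.$$
The law of large numbers gives $Q_\nu(E)\to1$. Since $Y$ is infinite under $\nu$, exactness gives $\mathbb P_\nu(E)\to1$. It also gives $\mathbb P_\lambda(E)\le2\delta^{1-\eta}$.

For a bounded stopping time and an event determined by that time, Kaufmann et al. (2016, Lemma 1) show that $\sum_a\mathbb E_\nu[\text{pulls of }a]\,\mathrm{KL}_a$ is at least the binary divergence between the event's probabilities under $\nu$ and $\lambda$. Apply this to truncations of the time of the $n$-th deployment, and remove the truncation. Arm $a$ is deployed at most $n(p_a+\delta)$ times in expectation, so
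$$L\sum_aN_a\mathrm{KL}_a+nG\ge(1-\eta)L-o(L).$$
Dividing by $L$ and letting $\eta\to0$ proves (4).

Near $\nu$, we have $D(\lambda)=\frac12|\lambda-\nu|_F^2+O(|\lambda_S-\nu_S|^3)$. If $R<1$, Lemma 1 gives $D\le G$ in a neighbourhood of $\nu$, so a large constant vector satisfies (4). Also $N=0$ fails (4), since $D=\infty$ at a regular instance whose support omits an arm of $S$.

If $R>1$, take $\lambda=\nu+z(u,\dots,u)$ with $z\to0$. The left side of (4) tends to $0$ and the right side to $1-1/R$. So no $N$ satisfies (4). ∎

## B. Proof of Theorem 1

For rational $\varrho>1$, let $E_\varrho$ be the event that $n+\tau_n\le\varrho n$ for all large $n$. These events increase with $\varrho$. So it suffices to show $\mathbb P_\nu(E_\varrho)\le\delta$ for almost every $\nu$ near any $\nu^0$ with $R(\nu^0)>\varrho$.

**Step 1: An estimator built from the actions.** Take $h=(u,\dots,u)$ from Lemma 1 at $\nu^0$. Set $g(a)=\partial_h\log p_a(\nu^0)$ on $S$, and $g=0$ elsewhere. Let
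$$\psi(\nu)=\sum_ap_a(\nu)g(a),\qquad f(\nu)=(\partial_h\psi(\nu))^2/\mathrm{Var}_{p(\nu)}(g).$$
At $\nu^0$, both $\partial_h\psi$ and the variance equal $R(\nu^0)$. So $\partial_h\psi>0$ and $f>\varrho$ on a small ball around $\nu^0$.

By Fubini's theorem, it suffices to treat a line $\nu^z=\nu'+zh$ through this ball. After subtracting $\nu'_a$ from each observation of arm $a$, the observations are i.i.d. $\mathcal N(zu,\mathrm{Id})$ whichever arms are pulled. View the algorithm as a function of this sequence and a random seed, with joint law $\mathbb P_z$.

Let $k=\lceil\varrho n\rceil$. Define $T_n$ by $\psi(\nu^{T_n})=\frac1n\sum_{t\le n}g(Y_t)$, provided that $n$ deployments occur within the first $k$ pulls and a solution exists in the ball. Otherwise set $T_n=0$. Put $H_n(z)=\{\sqrt k\,|T_n-z|\le1\}$ and $\alpha=2\Phi(1)-1$, where $\Phi$ is the standard normal distribution function.

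**Step 2: No superefficiency.** We claim that, for almost every $z$ and every event $A$,
$$\liminf_n\mathbb P_z(A\cap H_n(z))\le\alpha\,\mathbb P_z(A).\tag{5}$$
First let $A$ depend on the seed and finitely many observations. Under the measure $dz\,\mathbb P_z$, the conditional law of $z$ given the seed and the first $k$ observations is $\mathcal N(\bar z_k,1/k)$, where $\bar z_k$ is their mean along $u$. It gives mass at most $\alpha$ to any interval of length $2/\sqrt k$. So for a bounded interval $K_0$ and large $n$,
$$\int_{\mathbb R}\mathbb P_z(A\cap H_n(z),\ \bar z_k\in K_0)\,dz\le\alpha\int_{\mathbb R}\mathbb P_z(A,\ \bar z_k\in K_0)\,dz .$$
Replacing the condition $\bar z_k\in K_0$ by $z\in K_0$ changes each side by $O(k^{-1/2})$. Fatou's lemma and Lebesgue differentiation give (5) for almost every $z$. This holds simultaneously on a countable generating algebra. It extends to every event by approximation in $\mathbb P_z$.

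**Step 3: Contradiction.** Fix such a $z$ in the ball, and suppose $\mathbb P_z(E_\varrho)>\delta$. By outer regularity, Definition 1 extends to all Borel sets of infinite sequences. So the part of the law of $Y$ on $E_\varrho$ that is singular to $Q_{\nu^z}$ has mass at most $\delta$. Removing it leaves an event $A\subset E_\varrho$ of positive probability on which the law of $Y$ is absolutely continuous with respect to $Q_{\nu^z}$.

The central limit theorem for i.i.d. variables remains valid under an absolutely continuous change of measure (Rényi, 1958). With the delta method, it gives
$$\mathbb P_z(H_n(z)\mid A)\to2\Phi\big(\sqrt{f(\nu^z)/\varrho}\big)-1>\alpha .$$
This contradicts (5). ∎

## C. Positivity and Consistency of the Weights

Fix $\nu\in\Theta$ with basis $(S,I)$ and policy $p$, and fix $b\in(0,1)$. In this section, vectors carry only the coordinates of arms in $S$, and words have letters in $S$. Each $\pi_a$ is holomorphic and non-zero on a complex neighbourhood of $\nu_S$, and $\sum_a\pi_a=1$ there.

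For $r>0$, let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ for $|u|\le r/2$ and to $0$ for $|u|\ge r$. Define
$$W(y,J,x)=\mathbb E[\chi(\xi)h_y(x+i\xi)],\quad \xi\sim\mathcal N(0,J^{-1}),\qquad W(y,\infty,x)=h_y(x).$$
By symmetry, $W$ is real. Also $\sum_aW(ya,J,x)=W(y,J,x)$.

Let $J$ be diagonal with smallest entry $w$. Call $(y,J)$ *admissible* if
$$w\ge w_0,\quad \|J\|\le w/b,\quad |y|\le w/b,\quad |y|F\preceq(1-b)J,\quad \big\|\#y-|y|p\big\|_1\le\rho w .$$
Let $O$ be the closed ball of radius $\rho$ around $\nu_S$.

**Lemma 2** (Weights)**.** *One can choose $r,\rho,w_0$, depending only on $\nu$ and $b$, so that the following hold for admissible $(y,J)$.*

*(i) If $|x-\nu_S|\le2\rho$, then $0<W(y,J,x)\le Ch_y(x)$.*

*(ii) Let $J'\succeq J$ with $(y,J')$ admissible, or let $J'=\infty$. For $x\in O$ and $\zeta\sim\mathcal N(0,J^{-1}-J'^{-1})$,*
$$\mathbb E\big[W(y,J,x+\zeta)\mathbf 1_O(x+\zeta)\big]\le(1+e^{-cw})\,W(y,J',x).$$

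**Proof.** We choose $r$ small, then $\rho\ll r$, then $w_0$ large. Put $\varphi=\log h_y$. Its derivatives up to order three are $O(w)$ on a fixed complex ball.

At $\nu_S$, we have $\sum_ap_a\nabla\log\pi_a=0$ and $\sum_ap_a\nabla^2\log\pi_a=-F$. So for real $z$ near $\nu_S$,
$$|\nabla\varphi(z)|+\big\|\nabla^2\varphi(z)+|y|F\big\|\le C(\rho+|z-\nu_S|)\,w,$$
with $C$ independent of $r$ and $\rho$.

Fix $x$ with $|x-\nu_S|\le2\rho$, and consider the holomorphic function
$$f(z)=\varphi(z)+\tfrac12(z-x)^\top J(z-x).$$
For small $r$, we have $\nabla^2f\succeq(bw/2)\mathrm{Id}$ on the real ball of radius $r$ around $\nu_S$. For $z$ in this ball and real $|u|\le r$, Taylor's formula then gives
$$\mathrm{Re}\,f(z+iu)\le f(z)-bw|u|^2/8 .\tag{6}$$
Since $\nabla f(x)=O(\rho w)$, the function $f$ has an interior minimiser $z^*$ in this ball, and
$$\varphi(x)-C\rho^2w\le f(z^*)\le\varphi(x),$$
again with $C$ independent of $\rho$.

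*Part (i).* Let
$$\Xi(z)=\det(J/2\pi)^{1/2}\int\chi(u)e^{f(z+iu)}\,du,$$
so that $\Xi(x)=W(y,J,x)$. By holomorphy, $\nabla_ze^{f(z+iu)}=-i\nabla_ue^{f(z+iu)}$. Integration by parts moves this derivative onto $\chi$, whose gradient vanishes for $|u|<r/2$. On the segment from $x$ to $z^*$, convexity gives $f\le\varphi(x)$. So (6) yields
$$|\Xi(x)-\Xi(z^*)|\le\mathrm{poly}(w)\,h_y(x)\,e^{-br^2w/32}.$$

At $z^*$ the linear term of $f$ vanishes. Substitute $u=v/\sqrt w$ and use (6) for domination. Uniformly as $w\to\infty$,
$$\Xi(z^*)=e^{f(z^*)}\Big(\frac{\det J}{\det\nabla^2f(z^*)}\Big)^{1/2}(1+o(1)).$$
The determinant ratio lies between positive constants. For $\rho\ll r$ and large $w$, we conclude that
$$h_y(x)\,e^{-br^2w/64}\le W(y,J,x)\le Ch_y(x).\tag{7}$$

*Part (ii).* Put $\Lambda=J^{-1}-J'^{-1}$ and $\Gamma_t=J'^{-1}+t\Lambda$. For $t\in(0,1]$, the pair $(y,\Gamma_t^{-1})$ is admissible, with smallest entry $w_t\ge w$. Indeed, $\Gamma_t^{-1}\succeq J$, and the bound on the condition number is preserved by convex combinations.

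Let $\gamma_t$ be the density of $\mathcal N(0,\Gamma_t)$, let $H(u)=h_y(x+iu)$, and let $\Psi(t,x)=W(y,\Gamma_t^{-1},x)$. We have $\partial_t\gamma_t=\frac12\sum_j\Lambda_{jj}\partial_j^2\gamma_t$ and $\partial_{x_j}^2H=-\partial_{u_j}^2H$. Integrating by parts,
$$\Big(\partial_t+\frac12\sum_j\Lambda_{jj}\partial_{x_j}^2\Big)\Psi=-\frac12\sum_j\Lambda_{jj}\int\partial_j\chi\,\big(H\,\partial_j\gamma_t-\gamma_t\,\partial_jH\big)\,du .$$
By (6), the right side is at most $\mathrm{poly}(w_t)h_y(x)e^{-br^2w_t/32}$ in absolute value. By (7), this is at most $e^{-cw}\Psi$ for $|x-\nu_S|\le2\rho$.

Let $\beta_t$ be a Brownian motion with covariance $t\Lambda$. By Itô's formula, $\exp(-te^{-cw})\Psi(t,x+\beta_t)$, stopped on leaving the ball of radius $2\rho$, is a bounded positive supermartingale. When $J'=\infty$, this extends to $t=0$ by continuity. Hence
$$\mathbb E[\Psi(1,x+\beta_1);\ \text{no exit}]\le\exp(e^{-cw})\,\Psi(0,x).$$
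The bridge $\beta_t-t\beta_1$ is independent of $\beta_1$. Its norm stays below $\rho$ with probability at least $1-Ce^{-c\rho^2w}$. In that case, $x\in O$ and $x+\beta_1\in O$ imply that there is no exit. Dividing by this probability and decreasing $c$ proves (ii). ∎

## D. Correctness of ECHO

### D.1. Charts

Give each arm an i.i.d. stack of observations, which its pulls reveal in order. For a deterministic count vector $m$, let $Z_m$ be the vector of means of the first $m_a$ entries. We use two Gaussian facts.

- Given $Z_m$, these entries have a law that does not depend on the instance, and they are independent of all later entries.
- For $m'\ge m$, the difference $Z_m-Z_{m'}$ is a centred Gaussian independent of $Z_{m'}$, with variances $1/m_a-1/m'_a$.

A *chart* consists of $\nu\in\Theta$, a trial rate $s\ge0$ with $R(\nu)<1+s$, and a number $k_0\ge1$. Consider base counts $m$ with $\ell\le m_a\le k_0\ell$, where $\ell$ is large. After deploying $y$, the agent has counts
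$$m(y)=m+\#y+\lceil s|y|p\rceil,$$
where the last term comes from interleaved trials. Write $Z(y)=Z_{m(y)}$, and let $J(y)$ be the diagonal matrix of these counts on $S$.

Call $y$ *typical* if its letters lie in $S$ and $\|\#y-|y|p\|_1\le\sigma_0(\ell+|y|)$. For typical $y$, small $\sigma_0$ and $a\in S$,
$$\ell/2+\big(1+s-\sigma_0/p_a\big)|y|p_a\le m_a(y)\le k_0\ell+(1+s)|y|+1 .$$
By Lemma 1 and $R<1+s$, we can choose $b$, then the constants of Lemma 2, and then $\sigma_0$, with the following property. For all large $\ell$ and typical $y$, the pairs $(y,J(y))$, $(ya,J(y))$ and $(ya,J(ya))$ are admissible, with $w\ge c(\ell+|y|)$.

A state $(y,Z(y))$ is *live* if $y$ is typical and $Z_S(y)\in O$. Write $W(y'|y)=W(y',J(y),Z_S(y))$. Rule (3) chooses $a$ with probability $W(ya|y)/W(y|y)$. By Lemma 2(i), this is a probability distribution at every live state.

### D.2. A Comparison Lemma

A *run* builds a word over $S$ letter by letter and may be killed. Its decision at $y$ uses only the first $m(y)$ stack entries and independent randomness. It is killed at every state that is not live, and possibly elsewhere. For $y'\in\{y,ya\}$, put
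$$q(y'|y)=\mathbb P\big(\text{the run reaches }y'\mid Z(y)\big).$$
This function of $Z(y)$ does not depend on the instance. Let $A_n=\prod_{j=0}^n(1+e^{-c(\ell+j)})$, with $c$ small enough for the chart.

**Lemma 3** (Comparison with the oracle)**.** *Suppose that at every live state,*
$$q(y|y)\le A_{|y|}W(y|y)\quad\Longrightarrow\quad q(ya|y)\le A_{|y|}W(ya|y)\ \text{ for all }a\in S.\tag{8}$$
*Then the conclusion of (8) holds at every live state. Moreover, there is $\rho_0>0$ with the following property. If $\lambda$ has basis $(S,I)$ and $|\lambda_S-\nu_S|<\rho_0$, every algorithm that follows the run until it is killed satisfies*
$$\mathbb P_\lambda(\text{prefix in }E)\le Q_\lambda(\text{prefix in }E)+e^{-c\ell}+\mathbb P_\lambda(\text{killed at a live state}).\tag{9}$$

**Proof.** For the empty word, $W=\mathbb E\chi(\xi)\ge1/A_0$. Suppose the conclusion of (8) holds for a word $y$ of length $n$. At states that are not live, $q(ya|y)=0$. The two Gaussian facts and Lemma 2(ii) give, when $Z_S(ya)\in O$,
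$$q(ya|ya)=\mathbb E\big[q(ya|y)\mid Z(ya)\big]\le A_{n+1}W(ya|ya).$$
Together with (8), this completes the induction.

Lemma 2(ii) with $J'=\infty$ now gives
$$\mathbb P_\lambda(\text{the run reaches }y)\le A_\infty Q_\lambda(y).\tag{10}$$
Sum (10) over the words of $E$ that have no proper prefix in $E$. The run has a prefix in $E$ with probability at most $Q_\lambda(\text{prefix in }E)+A_\infty-1$, and $A_\infty-1\le e^{-c\ell}$.

It remains to bound the probability of reaching a state that is not live. Take $\rho_0\le\rho/2$ so small that $\|p(\lambda)-p\|_1\le\sigma_0/2$. A union bound over arms and all sample sizes at least $\ell$ shows that $Z_S$ ever leaves $O$ with probability at most $e^{-c\ell}$. By (10) and Hoeffding's inequality, the run reaches an atypical word with probability at most
$$A_\infty\sum_{n\ge1}Ce^{-c(\ell+n)^2/n}\le e^{-c'\ell}.$$
Decreasing $c$ gives (9). ∎

Rule (3) satisfies (8), because it gives $q(ya|y)\le q(y|y)W(ya|y)/W(y|y)$.

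### D.3. Proof of Theorem 3

The *cell* of a chart is the open set of $\lambda\in\Theta$ with basis $(S,I)$ and $|\lambda_S-\nu_S|<\rho_0$.

For (a), take a chart with $s=0$ and $k_0=1$ at each $\nu\in\Theta_<$, and shrink its cell to lie in $\Theta_<$. Extract a countable subcover $(U_k)$. Choose $C_k$ so that, for $\ell\ge C_kL$, Lemma 3 applies to chart $k$ with $e^{-c\ell}\le\delta/4$.

After $t$ localisation rounds, use the ball around the empirical means with radius $\sqrt{C(L+\log t)/t}$. For a suitable $C=C(K,d)$, a union bound shows that all these balls contain the instance with probability at least $1-\delta/4$.

On this event, ECHO either deploys nothing or selects a cell containing the instance. In the second case, it follows (3) on fresh stacks with $\ell=t$, and (9) applies. So ECHO is $\delta$-exact.

Fix $\nu\in\Theta_<$. For $t\ge C_\nu L$, localisation continues only if the empirical means deviate from $\nu$ by a fixed amount. This has probability at most $Ce^{-ct}$. Hence $\mathbb E_\nu[\tau]=2K\,\mathbb E_\nu[t]=O(L)$, locally uniformly in $\nu$.

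For (b), use charts at all $\nu\in\Theta$ with $s=(R(\nu)-1)_++\eta/2$. Shrink each cell so that $R$ varies by at most $\eta/2$ on it. The same argument applies, and $\limsup_n\tau_n/n\le s$ for the selected chart. ∎

## E. Proof of Theorem 4

Fix $\nu\in\Theta_<$ and $\eta\in(0,1)$. We first build an algorithm that is $\delta$-exact on all of $\mathcal E$ and nearly optimal around $\nu$. Section E.4 removes the knowledge of $\nu$.

Let $N$ be a minimiser in (4), and put $m_a=\lceil(N_a+\eta)L\rceil$. Take a chart at $\nu$ with $s=0$ and with $k_0$ large enough for these counts. Shrink $\rho_0\le1$ so that its cell lies in $\Theta_<$ and contains every $\lambda$ with $|\lambda-\nu|<\rho_0$.

Put $\beta=\eta\rho_0^2/16$. We choose $\sigma>0$ small and then $L$ large, both depending only on $\nu$ and $\eta$.

### E.1. The Fast Mode

Take $m$ trials. Raise an *alarm* at once with probability $L^{-6}$. Otherwise follow (3) as long as
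$$|Z(y)-\nu|\le\sigma\quad\text{and}\quad\big\|\#y-|y|p\big\|_1\le\sigma(L+|y|),\tag{11}$$
and raise an alarm when (11) fails. States satisfying (11) are live, so Lemma 3 gives
$$\mathbb P\big(\text{the fast mode reaches }ya\mid Z(y)\big)\le(1-L^{-6})(1+e^{-cL})\,W(ya|y)\,\mathbf 1\{(11)\}.\tag{12}$$
The last paragraph of the proof of Lemma 3 also applies with the thresholds in (11). It shows that an alarm has probability at most $2L^{-6}$ on a fixed neighbourhood of $\nu$.

### E.2. Distant Alternatives

Call $\lambda\in\mathcal E$ *near* if it has basis $(S,I)$ and $|\lambda_S-\nu_S|\le\rho_0/2$, and *far* otherwise. For far $\lambda$, define
$$f_n(\lambda)=\tfrac12|\lambda-\nu|_m^2+nG(\lambda),\qquad n(\lambda)=\min\{n\ge0:f_n(\lambda)\ge(1+\beta)L\}.$$

**Lemma 4** (Domination)**.** *Uniformly over far $\lambda$ and points $x$ with $|x-\lambda|\le1/L$:*

*(a) $n(\lambda)\le CL$.*

*(b) Under the instance $x$, the fast mode deploys more than $n(\lambda)$ arms with probability at most $\delta/4$.*

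*(c) If $|y|<n(\lambda)$ and $M\ge m(y)$, then*
$$\mathbb P(\text{the fast mode reaches }ya\mid Z_M=x)\le e^{-\beta L}Q_\lambda(ya).$$
*The case $M=\infty$ denotes probability under the instance $x$.*

**Proof.** In this proof, $C$ does not depend on $\sigma$. A far instance has $|\lambda-\nu|\ge\rho_0/2$. So (4) gives
$$f_n\ge L(1-G/D)_++nG+2\beta L,\tag{13}$$
where the first term is read as $0$ when $D\le G$.

*Part (a).* Suppose $n(\lambda)\ge1$. Then $f_0<(1+\beta)L$, so $|\lambda-\nu|\le C$. By (13), $D\le G/\beta\le C$. In particular, $\lambda$ is regular and $p_a(\lambda)\ge c$ for $a\in S$.

We claim that $G\ge c$. Otherwise there is a bounded sequence of far instances with $G\to0$ and $D\to0$. Along it, $\lambda_S\to\nu_S$ and $p(\lambda)\to p$. Eventually all arms of $S$ have positive weight and all constraints outside $I$ are slack. The support of a regular instance exceeds its number of tight constraints by exactly one, so the basis is $(S,I)$. These instances are near, a contradiction. The claim gives (a).

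*Part (b).* Given $Z_M=x$, the vector $Z(y)$ is Gaussian with mean $x$ and variances at most $1/m_a(y)$. Chernoff's bound gives
$$\mathbb P\big(|Z(y)-\nu|\le\sigma\mid Z_M=x\big)\le\exp\Big(-\tfrac12|x-\nu|_{m(y)}^2+\sigma\max_am_a(y)\,|x-\nu|\Big).$$
If $|\lambda-\nu|$ exceeds a large constant, then $n(\lambda)=0$, and this bound for the empty word is at most $\delta/4$.

Otherwise, for $n=|y|\le CL$ and counts as in (11), the bound is at most
$$\exp\big(-f_n(\lambda)+C(\sigma L+1)\big).\tag{14}$$
Take $n=n(\lambda)$ and sum over at most $(n+1)^K$ count vectors. For small $\sigma$ and large $L$, the sum is at most $\delta/4$.

*Part (c).* Let $n=|y|<n(\lambda)$. We first show that
$$f_n\ge nD+2\beta L .\tag{15}$$
For $D\le G$, this is immediate from (13). For $D>G$, the inequalities (13) and $f_n<(1+\beta)L$ give $nG<LG/D$, so $nD<L$. Then $L(1-G/D)+nG\ge nD$, which proves (15).

We may assume that $a\in S$ and that the counts satisfy (11), since otherwise the probability is zero. On (11), Lemma 2(i) and the lower bound on $p_a(\lambda)$ give
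$$W(ya|y)\le Q_\nu(ya)\,e^{C(\sigma L+1)}\le Q_\lambda(ya)\,e^{nD+C'(\sigma L+1)} .$$
Combining this with (12), (14) and (15) bounds the probability by $Q_\lambda(ya)e^{-2\beta L+C(\sigma L+1)}$. This proves (c). ∎

### E.3. The Slow Mode

On an alarm, run the localisation of Theorem 3(a) on separate stacks, requiring in addition that $t\ge L^5$. It returns $t$, a cell $U_k$, and a confidence ball inside $U_k$. The ball has centre $\hat\lambda$ and radius at most $t^{-1/3}/2$. For $\lambda\in\Theta_<$, we have $\mathbb E_\lambda[t]=O(L^5)$ locally uniformly.

We enlarge each $C_k$, independently of $\nu$ and $\eta$, so that the weights of chart $k$ satisfy
$$W(y',J,x_{S_k})\ge\tfrac12Q_{\hat\lambda}(y')\tag{16}$$
whenever $t\ge C_k$, $J\succeq t\,\mathrm{Id}$, $\hat\lambda\in U_k$, $|x-\hat\lambda|\le t^{-1/3}$, and $y'$ is a word over the support $S_k$ of length at most $t^{1/4}$. This is possible because $W/Q_{\hat\lambda}(y')$ equals $\mathbb E\big[\chi(\xi)\exp O\big(t^{1/4}(|\xi|+t^{-1/3})\big)\big]$, which tends to $1$ uniformly.

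After localising, take trials to raise the main counts from $m(y)$ to $M(y)=t\mathbf 1+\#y$. Then distinguish two cases.

- If $\hat\lambda$ is near, use the chart at $\nu$.
- If $\hat\lambda$ is far, use chart $k$, and put $\hat n=n(\hat\lambda)$. By Lemma 4(a), $\hat n\le t^{1/4}$. If $\hat n\ge1$, the proof of that part shows $S\subseteq S_k$.

The localisation uses separate stacks, so we may imagine its outcome drawn at the start and condition on it. We then view both modes together as one run for the selected chart, with base counts $t\mathbf 1$. From now on, $q$, $W(\cdot|y)$, $A_n$ and liveness refer to this run.

In the far case, we add two reasons for killing the run:

1. the fast mode is about to deploy its $(\hat n+1)$-th arm;
2. $|y|<\hat n$ and $|Z_{M(y)}-\hat\lambda|>t^{-1/3}$.

The agent ignores kills while in the fast mode. In the slow mode it can check whether one has occurred, and if so it deploys arm 1 forever.

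Define
$$v(ya|y)=\mathbb P\big(\text{the fast mode reaches }ya\text{ with no earlier kill}\mid Z_{M(y)}\big).$$
This function does not depend on the instance, so the agent knows it.

**Domination.** We claim that $v(ya|y)\le W(ya|y)$ at every live state. In the near case, (12) and Lemma 2(ii) give
$$v(ya|y)\le(1-L^{-6})(1+e^{-cL})^2\,W(ya|y)\le W(ya|y).$$
In the far case, $v$ vanishes unless $|y|<\hat n$ and $|Z_{M(y)}-\hat\lambda|\le t^{-1/3}$. There, Lemma 4(c) and (16) give $v(ya|y)\le2e^{-\beta L}W(ya|y)$.

**The rule.** At a word $y$ of length $n$, the slow mode deploys $a$ with probability
$$r_a=\frac{A_nW(ya|y)-v(ya|y)}{A_nW(y|y)-\sum_{a'}v(ya'|y)} .$$
By the claim, this is a probability distribution. The conditional probability that the run makes a slow move at $y$ is at most $q(y|y)-\sum_{a'}v(ya'|y)$. So if $q(y|y)\le A_nW(y|y)$, then
$$q(ya|y)\le v(ya|y)+\Big(A_nW(y|y)-\sum_{a'}v(ya'|y)\Big)r_a=A_nW(ya|y).$$
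This is (8).

**Exactness.** The confidence balls fail with probability at most $\delta/4$. Suppose they do not, and let $\lambda$ be the true instance.

If $\lambda\in\Theta_<$, localisation ends almost surely and $\lambda$ lies in the cell of the selected chart. So (9) applies, with $e^{-ct}\le\delta/4$. The first added kill has probability at most $\delta/4$ by Lemma 4(b). By a union bound over arms and sample sizes, the second has probability at most $Ct\,e^{-ct^{1/3}}\le\delta/4$, since $t\ge L^5$. The total error is at most $\delta$.

If $\lambda\in\mathcal E\setminus\Theta_<$, localisation never ends, so only the fast mode deploys. Such a $\lambda$ is far. Lemma 4(b) and (c), with $x=\lambda$ and $M=\infty$, give Definition 1 with total error at most $\delta/2$.

**Cost.** We have $\tau\le\sum_am_a+2Kt\,\mathbf 1\{\text{alarm}\}\le3Kt$, and $t$ is independent of the alarm. Hence
$$\mathbb E_\lambda[\tau]\le(T^\infty(\nu)+K\eta)L+O(1)\quad\text{on a fixed neighbourhood of }\nu.\tag{17}$$
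For every $\lambda\in\Theta_<$, we also have $\mathbb E_\lambda[\tau]\le C_\lambda L^5$, with $C_\lambda$ independent of $\nu$ and $\eta$.

### E.4. Removing the Knowledge of the Instance

Let $\mathfrak F_\delta$ be the family of the algorithms above, over all pairs $(\nu,\eta)$ for which $L$ is large enough. If it is empty, use Algorithm 1.

Otherwise, take $\lceil L^{3/4}\rceil$ pilot trials of each arm, and round the empirical means to a grid of mesh $1/L$. Consider the ball of radius $L^{-1/4}$ around the rounded point. Choose a member of $\mathfrak F_\delta$ that minimises, up to an additive $1$, the supremum of $\mathbb E_\lambda[\tau]$ over this ball. Run it on fresh samples. The grid is countable, so the choice is measurable. The result is a mixture of $\delta$-exact algorithms and is therefore $\delta$-exact.

Fix $\nu\in\Theta_<$ and $\eta\in(0,1)$, and let $\delta$ be small. Except with probability $Ce^{-cL^{1/4}}$, the ball contains $\nu$ and lies in the neighbourhood of (17). The selected algorithm then costs at most $(T^\infty(\nu)+K\eta)L+O(1)$ at $\nu$. On the exceptional event it costs at most $C_\nu L^5$. Thus
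$$\mathbb E_\nu[\tau]\le(T^\infty(\nu)+K\eta)L+o(L).$$
Letting $\eta\to0$ and applying Theorem 2 gives the limit.

Finally, an alarm causes at least $L^5$ trials, so its probability is $O(L^{-4})$ by Markov's inequality. Without an alarm, all trials precede the first deployment. ∎
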